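# Sharp iteration bounds for projection-like methods in piecewise linear generalized Nash games with a Minty point

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many iterations the projection-like method of Zhang, Qu and Xiu needs to reach residual $\varepsilon$ in games with piecewise linear data that satisfy its convergence assumption. The worst-case order is $\varepsilon^{-4}$ for monotone games, $\varepsilon^{-3}$ for games with a convex potential, and $\varepsilon^{-2}$ for strictly monotone games. If one term is deleted from the correction direction, the worst-case order becomes $\varepsilon^{-1}$ and the iterates converge along a path of finite length. This last result needs no monotonicity, only a Minty point lying in all the feasible sets. The constants depend on the game and the parameters, and each order is attained by a fixed game with starting points in a bounded set.

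**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Projection-like method · Iteration complexity · Finite length

## 1 Introduction

In a generalized Nash game, the choices of the rivals determine both the cost of a player and the strategies open to that player. Under convexity, the equilibria are the solutions of a quasi-variational inequality (QVI) with a mapping $F$ and a moving feasible set $K(x)$ [8]. It is therefore natural to compute them by projecting onto the set that belongs to the current iterate.

Zhang, Qu and Xiu [21] designed such a method. They assumed that $F$ is pseudo monotone and that some point lies in every set $K(x)$ and solves the variational inequality (VI) on their union. They proved that every accumulation point of the iterates is an equilibrium, and that the whole sequence converges under an additional strict monotonicity condition. Related methods were developed in [2, 7, 16].

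No rate is given in [21], but the first table there contains a striking entry. Four runs approach an equilibrium where $F$ vanishes and stop after about two hundred iterations. The fifth approaches an equilibrium where $F$ does not vanish and exceeds the iteration limit. That game is not covered by the assumption above, but it points to a general feature of the method: near such an equilibrium, the correction step size is of the order of the squared residual. How many iterations does the method need, and which properties of the game decide this number?

The available theory does not settle the question, even for quadratic costs and linear constraints. The linear rates for QVIs in [12, 20] require strong monotonicity and a slowly moving set. Without these, Fejér monotonicity gives $O(\varepsilon^{-2})$ iterations for extragradient methods, as it does for VIs with a Minty solution [5]. For monotone affine VIs, an error bound improves this to a linear rate [15, 18], and recent methods for linear-quadratic games also work with a VI [4]. The error bound argument needs the iterates to approach *every* solution. In a QVI they may be Fejér monotone with respect to a single point far from their limit, and such a sequence need not converge even if its steps tend to zero [3, Example 2.10].

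In this paper we answer the question for piecewise linear games. Our main tool is that a piecewise polyhedral iteration which is strongly Fejér monotone with respect to *one* point has finite length. The closest results known to us concern products from a finite family of matrices [19] and relaxed projections onto subspaces [6]. There each step is a linear map that behaves well on the whole space, whereas our pieces are controlled only on polyhedra and may have unstable fixed points.

Under the assumption of [21], we obtain the sharp exponents $4$, $3$ and $2$ for three classes of piecewise linear games. For a modified method and for the extragradient method, we improve $O(\varepsilon^{-2})$ to the sharp order $\varepsilon^{-1}$ and prove convergence of the whole sequence, assuming only a Minty point common to all the sets $K(x)$. This upper bound seems to be new even for nonmonotone affine VIs. Our lower bounds concern these methods and not the problem itself; for Minty VIs, an ellipsoid method with logarithmic dependence on $1/\varepsilon$ is known [1].

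Section 2 describes the games and Sect. 3 collects some facts on polyhedra. Section 4 proves the finite length theorem. Sections 5 and 6 treat the original and the modified algorithm. The examples in Sect. 7 show that the exponents are exact.

## 2 The games and their QVI

Player $i$ chooses $x^i$ in a nonempty closed convex set $K^i(x^{-i})\subseteq X^i$ and minimizes a cost $u^i(x)$ that is convex and differentiable in $x^i$. Put
$$X=\prod_iX^i\subseteq\mathbb R^n,\qquad K(x)=\prod_iK^i(x^{-i}),\qquad F(x)=(\nabla_{x^i}u^i(x))_i .$$
The set Sol of equilibria consists of the points $x\in K(x)$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K(x)$. It is the zero set of the residual
$$r(x)=\|x-P_{K(x)}(x-F(x))\|,$$
where $P$ denotes Euclidean projection.

A set is *piecewise polyhedral* if it is a finite union of closed convex polyhedra. Finite unions, finite intersections, products, and affine images and preimages preserve this property. A mapping is *piecewise affine* if its graph is piecewise polyhedral. On a convex domain, such a mapping is Lipschitz continuous [13].

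**Definition 2.1** The game is *piecewise linear* if $X$ is a polyhedron, $F$ is piecewise affine on $X$, and $K(x)=\{y\mid Ay\le b(x)\}$ for a fixed matrix $A$ and a piecewise affine mapping $b$.

Games with quadratic costs and linear constraints, shared or not, are of this kind. For a piecewise linear game, $K$ is continuous by Hoffman's bound [10], and we write $L>0$ for a Lipschitz constant of $F$. Our upper bounds do not use the product structure of $K$.

Let $S=\bigcap_{x\in X}K(x)$ and $\bar S=\bigcup_{x\in X}K(x)$. The first assumption below is that of [21].

**Assumption (H)** $F$ is pseudo monotone, $K$ is continuous, and
$$S^*=\{x\in S\mid\langle F(x),y-x\rangle\ge0\ \ \forall y\in\bar S\}\neq\emptyset .$$

**Assumption (M)** There is a point $x^*\in S$, called a *Minty point*, with $\langle F(y),y-x^*\rangle\ge0$ for all $y\in\bar S$.

Under (H), every point of $S^*$ is a Minty point, and we take $x^*\in S^*$.

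For a given method and $R>0$, let $N_R(\varepsilon)$ be the supremum of the number of indices $k$ with $r(x_k)>\varepsilon$, over all starting points $x_0\in\bar S$ with $\|x_0-x^*\|\le R$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Preliminaries

For $x\in X$ and $\alpha>0$, define
$$\bar x_\alpha=P_{K(x)}(x-\alpha F(x)),\qquad e_\alpha(x)=x-\bar x_\alpha,\qquad p_\alpha(x)=e_\alpha(x)-\alpha\big(F(x)-F(\bar x_\alpha)\big).$$

**Lemma 3.1** ([21, Lemma 3.3]) *We have $\min\{1,\alpha\}\,r(x)\le\|e_\alpha(x)\|\le\max\{1,\alpha\}\,r(x)$.*

**Lemma 3.2** ([10]) *Let $Q$ be a polyhedron and $T$ an affine mapping such that $Q_0=\{\xi\in Q\mid T\xi=0\}$ is nonempty. Then $\operatorname{dist}(\xi,Q_0)\le C\|T\xi\|$ for all $\xi\in Q$.*

The next lemma is standard; compare [13].

**Lemma 3.3** *In a piecewise linear game, $\bar S$ is piecewise polyhedral, and the mappings $(x,v)\mapsto P_{K(x)}(v)$, $e_\alpha$ and $p_\alpha$ are piecewise affine. On each bounded subset of $X$,*
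$$\operatorname{dist}(x,\mathrm{Sol})\le C\,r(x),\tag{1}$$
*provided that* Sol *is nonempty.*

*Proof* The set $\bar S$ is a linear image of the graph of $K$. We have $y=P_{K(x)}(v)$ exactly when $Ay\le b(x)$, equality holds in some set $I$ of rows, and $v-y$ lies in the cone generated by those rows. For each $I$ and each piece of $b$, this condition is polyhedral.

For (1), cover $X$ by finitely many polyhedra on which $e_1$ is affine. Lemma 3.2 applies to those that meet Sol. On a bounded part of any other one, $r$ has a positive lower bound. □

**Lemma 3.4** *Let $T$ be a closed cone, and let $U$ be an open set, invariant under positive scaling, with $T\subseteq U\cup\{0\}$. Then $T\subseteq Q\subseteq U\cup\{0\}$ for some finite union $Q$ of polyhedral cones.*

*Proof* Cover the unit vectors of $T$ by finitely many closed cubes contained in $U$, and take the cones they generate. □

## 4 A finite length theorem

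Let $V$ be a finite-dimensional Euclidean space, and put
$$\varphi(x,g)=\|x\|^2-\|x+g\|^2=-2\langle x,g\rangle-\|g\|^2 .$$
We call $\Gamma\subseteq V\times V$ *dissipative* if $\varphi(x,g)\ge c\|g\|^2$ on $\Gamma$ for some $c>0$.

Our aim is to bound the length of a sequence whose steps are taken from $\Gamma$. We use induction on $\dim V$. Passing to a lower dimension creates errors, so we allow errors from the start.

In the next three lemmas, $\Gamma$ is a nonempty dissipative finite union of polyhedral cones. A *run* is a finite sequence
$$x_{k+1}=x_k+\tau_kg_k,\qquad \tau_k\in[0,1],\quad g_k\in V,\quad 0\le k<N .$$
Its *length* is $\sum_k\tau_k\|g_k\|$. The *error* and the *cost* of step $k$ are
$$\zeta_k=\operatorname{dist}((x_k,g_k),\Gamma),\qquad \omega_k=\|x_k\|-\|x_{k+1}\|+13\tau_k\zeta_k .$$

**Lemma 4.1** *Every step of a run satisfies*
$$\|g_k\|\le2\|x_k\|+3\zeta_k,\qquad \|x_{k+1}\|\le\|x_k\|+12\tau_k\zeta_k,\tag{2}$$
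$$\tau_k\zeta_k\le\omega_k,\qquad \tau_k\varphi(x_k,g_k)\le2\|x_k\|\,\omega_k .\tag{3}$$

*Proof* We omit the index and let $(x',g')$ be a point of $\Gamma$ nearest to $(x,g)$. From $\|x'+g'\|\le\|x'\|$ we get $\|g'\|\le2\|x'\|$, which gives the first inequality of (2). Since $\tau^2\le\tau$,
$$\tau\varphi(x,g)\le\|x\|^2-\|x+\tau g\|^2\le2\|x\|\big(\|x\|-\|x+\tau g\|\big).\tag{4}$$
If $\zeta\ge\|x\|$, then $\|g\|\le5\zeta$ and the second inequality of (2) is clear. Otherwise
$$\varphi(x,g)\ge\varphi(x',g')-\zeta\big(3\|g\|+2\|x'\|+\|g'\|\big)\ge-23\,\zeta\|x\|,$$
and it follows from (4). Finally, (2) and (4) imply (3). □

The next lemma says that, near a unit vector $z$, the cost pays for removing the direction $z$ from the problem.

**Lemma 4.2** *Let $\|z\|=1$, and let $\pi$ be the orthogonal projector onto $z^\perp$. There exist $\delta,C>0$ and a nonempty dissipative finite union of polyhedral cones $\Gamma'\subseteq z^\perp\times z^\perp$ such that the function*
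$$\psi(x,g)=|\langle z,g\rangle|+\operatorname{dist}((\pi x,\pi g),\Gamma')$$
*satisfies $\tau_k\psi(x_k,g_k)\le C\omega_k$ at every step with $\|x_k-z\|\le\delta$.*

*Proof* Let $Q$ be one of the cones of $\Gamma$ that contain $(z,0)$. If $(x,g)\in Q$, then $(x+tz,g)\in Q$ for all $t>0$. Hence $\varphi(x,g)-2t\langle z,g\rangle\ge0$ for all $t>0$, and so
$$\langle z,g\rangle\le0\quad\text{on }Q.\tag{5}$$
Put $Q_0=\{(x,g)\in Q\mid\langle z,g\rangle=0\}$. Let $\Gamma'$ be the union of $\{(0,0)\}$ and the images of all these cones $Q_0$ under $(x,g)\mapsto(\pi x,\pi g)$. On $Q_0$ we have $\pi g=g$ and $\varphi(\pi x,\pi g)=\varphi(x,g)$, so $\Gamma'$ is dissipative.

Consider a point $(x,g)\in\Gamma$ with $\|x-z\|\le2\delta$ and $\|g\|\le\delta$. If $\delta$ is small enough, this point lies in a cone $Q$ that contains $(z,0)$, because the other cones are closed. Since $Q$ is polyhedral, for small $\delta$ we also have $2(x,g)-(z,0)\in Q$. Therefore
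$$0\le\varphi(x-z/2,g)=\varphi(x,g)+\langle z,g\rangle .$$
With (5), this gives $|\langle z,g\rangle|\le\varphi(x,g)$. By Lemma 3.2, the distance from $(x,g)$ to $Q_0$ is at most $C|\langle z,g\rangle|$. Hence
$$\psi(x,g)\le C\varphi(x,g).\tag{6}$$
On the points of $\Gamma$ with $\|x-z\|\le2\delta$ and $\|g\|>\delta$, the function $\psi$ is bounded and $\varphi\ge c\delta^2$. So (6) holds there too, with a larger $C$.

Now let $\|x_k-z\|\le\delta$. If $\zeta_k\le\delta$, apply (6) at a nearest point of $\Gamma$. Both $\psi$ and $\varphi$ are Lipschitz on bounded sets, so
$$\psi(x_k,g_k)\le C\varphi(x_k,g_k)+C'\zeta_k .$$
If $\zeta_k>\delta$, then (2) gives $\psi(x_k,g_k)\le\|x_k\|+2\|g_k\|\le C'\zeta_k$. In both cases the conclusion follows from (3). □

**Lemma 4.3** *There is a constant $C$, depending only on $\Gamma$, such that every run has length at most $C(\|x_0\|+\sum_k\tau_k\zeta_k)$.*

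*Proof* The case $\dim V=0$ is trivial. Assume the lemma in dimension $\dim V-1$. We first show that there are $\eta,C_1>0$ such that, for every run,
$$\sum_k\omega_k\le\eta\|x_0\|\quad\Longrightarrow\quad\sum_k\tau_k\|g_k\|\le C_1\|x_0\| .\tag{7}$$
If $x_0=0$, then (2) and (3) show that such a run does not move. By scaling we may therefore assume $\|x_0\|=1$. By compactness of the sphere, it is enough to find $\eta$ and $C_1$ for the runs with $\|x_0-z\|<\delta/4$, where $z$ is a fixed unit vector and $\delta$ comes from Lemma 4.2.

The points $\pi x_k$ form a run in $z^\perp$. Let $\zeta_k'$ be its errors with respect to $\Gamma'$. If $x_0,\dots,x_{j-1}$ are within $\delta$ of $z$, then Lemma 4.2 gives
$$\sum_{k<j}\tau_k\big(|\langle z,g_k\rangle|+\zeta'_k\big)\le C\eta .\tag{8}$$
Applying (2) to the projected run, we obtain
$$\|x_j-z\|\le\|\pi x_j\|+|\langle z,x_j-z\rangle|\le2\|x_0-z\|+12C\eta .$$
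Choose $\eta$ with $12C\eta\le\delta/2$. By induction on $j$, the whole run stays within $\delta$ of $z$, and (8) holds with $j=N$. The induction hypothesis and (8) bound the length of the projected run, while (8) bounds the length in the direction $z$. This proves (7).

Now take an arbitrary run and cut it into consecutive blocks. A block that starts at $x_i$ ends with the first step that makes its total cost $W$ exceed $\eta\|x_i\|$. By (7), the steps before that one have total length at most $C_1\|x_i\|$. By (2) and (3), the last step has length at most $2(\|x_i\|+12W)+3W$. Since $\|x_i\|<W/\eta$, the block has length at most $CW$.

The costs are nonnegative, and their sum over the run is at most $\|x_0\|+13\sum_k\tau_k\zeta_k$. This bounds the total length of the completed blocks. There may remain one unfinished block, starting at some $x_i$. By (7) and (2), its length is at most $C_1\|x_i\|\le C_1(\|x_0\|+12\sum_k\tau_k\zeta_k)$. □

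**Theorem 4.1** *Let $\Gamma\subseteq V\times V$ be piecewise polyhedral and dissipative. There is a constant $C$ such that every finite or infinite sequence with*
$$x_{k+1}=x_k+\tau_kg_k,\qquad(x_k,g_k)\in\Gamma,\qquad\tau_k\in[0,1]$$
*satisfies $\sum_k\|x_{k+1}-x_k\|\le C\|x_0\|$.*

*Proof* Replace each polyhedron of $\Gamma$ by its closed conic hull, which is polyhedral [14, Theorem 19.7]. The enlarged set is still dissipative, because $\varphi(x,g)-c\|g\|^2$ is continuous and homogeneous. Now apply Lemma 4.3 with $\zeta_k=0$. □

## 5 The projection-like algorithm

In our notation, the first method of [21] reads as follows.

**Algorithm 1**

*Step 1* Fix $\gamma>0$, $l,\mu\in(0,1)$, $\rho\in(0,2)$ and $x_0\in\bar S$. Put $\kappa=1-\mu$ and $k=0$.

*Step 2* Stop if $r(x_k)=0$. Otherwise let $\alpha_k$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which $e_k=e_{\alpha_k}(x_k)$ and $p_k=p_{\alpha_k}(x_k)$ satisfy
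$$\langle p_k,e_k\rangle\ge\kappa\|e_k\|^2.\tag{9}$$

*Step 3* Put $d_k=p_k+\alpha_kF(x_k)$ and
$$\beta_k=\rho\kappa\frac{\|e_k\|^2}{\|d_k\|^2},\qquad x_{k+1}=P_{K(x_k)}(x_k-\beta_kd_k).$$

*Step 4* Increase $k$ by one and return to Step 2.

We add three remarks.

(i) Condition (9) holds whenever $\alpha_k\le\mu/L$. So the $\alpha_k$ belong to a fixed finite set $\mathcal A$ of positive numbers. By Lemma 3.1, $\|e_k\|$ and $r(x_k)$ agree up to constant factors. Also $\|p_k\|\le(1+\gamma L)\|e_k\|$.

(ii) All iterates lie in $\bar S$. In the proofs we translate the variables so that $x^*=0$.

(iii) The second method of [21] assumes $x\in K(x)$ for all $x\in X$. For a game this forces $K(x)=X$, so we do not consider that method.

The following estimate is essentially the one in [21].

**Lemma 5.1** *Suppose* (M) *holds with $x^*=0$. Then*
$$\langle p_\alpha(x),x\rangle\ge\langle p_\alpha(x),e_\alpha(x)\rangle\qquad(x\in X,\ \alpha>0).\tag{10}$$
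*Moreover, $d_k\neq0$ and*
$$\|x_{k+1}\|^2\le\|x_k\|^2-\rho(2-\rho)\kappa^2\frac{\|e_k\|^4}{\|d_k\|^2}.\tag{11}$$
*The same is true if $d_k$ is replaced by $p_k$ in Step 3.*

*Proof* The difference of the two sides of (10) is
$$\langle x-\alpha F(x)-\bar x_\alpha,\bar x_\alpha\rangle+\alpha\langle F(\bar x_\alpha),\bar x_\alpha\rangle .$$
The first term is nonnegative because $0\in K(x)$, and the second is nonnegative by (M). By (9), (10) and (M), both choices of $d_k$ satisfy $\langle d_k,x_k\rangle\ge\kappa\|e_k\|^2>0$. Expanding the right side of $\|x_{k+1}\|^2\le\|x_k-\beta_kd_k\|^2$ gives (11). □

Neither the test (9) nor the formula for $\beta_k$ is polyhedral. The next lemma uses the strict inequality $\rho<2$ to bring both within the reach of Theorem 4.1.

**Lemma 5.2** *Let the game be piecewise linear and let* (M) *hold with $x^*=0$. Let $\Lambda>0$. Let a vector $q$ and a piecewise affine mapping $G$ satisfy*
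$$\langle q,y\rangle\ge0,\qquad\langle G(y),y\rangle\ge0\qquad(y\in\bar S).$$
*Consider a sequence in $\bar S$ for which $\alpha_k,e_k,p_k$ are given by Step 2 and*
$$x_{k+1}=P_{K(x_k)}\big(x_k-\beta_k(w_k+\alpha_kq)\big),\qquad w_k=p_k+\alpha_kG(x_k),$$
*where $\beta_k\ge0$ and*
$$\|w_k\|\le\Lambda\|e_k\|,\qquad\beta_k\|w_k\|^2\le\rho\kappa\|e_k\|^2.\tag{12}$$
*Then $\sum_k\big(\beta_k\|e_k\|+\|x_{k+1}-x_k\|\big)\le C\|x_0\|$, with $C$ independent of the sequence.*

*Proof* Choose $\lambda>1$ with $\rho\lambda^3<2$. By Lemma 3.4, the closed cone
$$\{(e,p)\mid\langle p,e\rangle\ge\kappa\|e\|^2,\ \|p\|\le(1+\gamma L)\|e\|\}$$
lies in a finite union $Q$ of polyhedral cones on which $\langle p,e\rangle\ge\kappa\|e\|^2/\lambda$. By Lemma 3.3, the triples
$$(x,e,w)=\big(x,\ e_\alpha(x),\ p_\alpha(x)+\alpha G(x)\big),\qquad x\in\bar S,\quad\alpha\in\mathcal A,\quad(e_\alpha(x),p_\alpha(x))\in Q,$$
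form a piecewise polyhedral set. Let $\Omega$ be the union of the closed conic hulls of its pieces. It contains every $(x_k,e_k,w_k)$, and (10) gives
$$\langle w,x\rangle\ge\kappa\|e\|^2/\lambda\quad\text{on }\Omega.\tag{13}$$
In particular, $w=0$ implies $e=0$ on $\Omega$. Applying Lemma 3.2 to each cone, we get $\|e\|\le\Lambda'\|w\|$ on $\Omega$ for some $\Lambda'$.

Thus $\|e_k\|^2/\|w_k\|^2$ lies in the fixed interval $[\Lambda^{-2},\Lambda'^2]$. Cover this interval by finitely many intervals $[\sigma,\lambda\sigma]$. For each $\sigma$, Lemma 3.4 gives a finite union $Q_\sigma$ of polyhedral cones with
$$\{(e,w)\mid\sigma\|w\|^2\le\|e\|^2\le\lambda\sigma\|w\|^2\}\subseteq Q_\sigma\subseteq\{(e,w)\mid\sigma\|w\|^2\le\lambda\|e\|^2\}.$$
Put $\beta_\sigma=\rho\kappa\lambda\sigma$ and
$$\Gamma_\sigma=\{(x,-\beta_\sigma w)\mid(x,e,w)\in\Omega,\ (e,w)\in Q_\sigma\}.$$
For these points, (13) gives $\langle w,x\rangle\ge\beta_\sigma\|w\|^2/(\rho\lambda^3)$. Hence
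$$\varphi(x,g)\ge\Big(\frac2{\rho\lambda^3}-1\Big)\|g\|^2\quad\text{on }\Gamma_\sigma .$$
For each $k$ and the corresponding $\sigma$, (12) gives $\beta_k\le\beta_\sigma$. So the passage from $x_k$ to $y_k=x_k-\beta_kw_k$ is a step from $\Gamma_\sigma$ with $\tau=\beta_k/\beta_\sigma\in[0,1]$.

The passage from $y_k$ to $x_{k+1}$ is a step, with $\tau=1$, from the piecewise polyhedral set
$$\Gamma_0=\{(y,y^+-y)\mid y^+=P_{K(x)}(y-tq),\ x\in X,\ t\ge0\}.$$
Since $0\in K(x)$, we have $\langle y-y^+,y^+\rangle\ge t\langle q,y^+\rangle\ge0$. Hence $\|y\|^2-\|y^+\|^2\ge\|y^+-y\|^2$, and $\Gamma_0$ is dissipative.

Apply Theorem 4.1 to $\Gamma_0\cup\bigcup_\sigma\Gamma_\sigma$ and the sequence $x_0,y_0,x_1,y_1,\dots$. It gives
$$\sum_k\big(\beta_k\|w_k\|+\|x_{k+1}-y_k\|\big)\le C\|x_0\| .$$
Since $\|e_k\|\le\Lambda'\|w_k\|$, the lemma follows. □

We can now bound the number of iterations.

**Theorem 5.1** *Let the game be piecewise linear, and let Algorithm 1 start with $\|x_0-x^*\|\le R$. The following hold with constants that depend only on the game, $x^*$, the parameters and $R$.*

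(a) *Under* (M), *$\sum_kr(x_k)^4\le C$. Hence $N_R(\varepsilon)=O(\varepsilon^{-4})$.*

(b) *Under* (H), *if $F$ is monotone and is constant on* Sol, *then*
$$\sum_kr(x_k)^3+\sum_k\|x_{k+1}-x_k\|\le C .$$
*Hence $N_R(\varepsilon)=O(\varepsilon^{-3})$, and the iterates converge to an equilibrium.*

(c) *Under* (H), *if $\mathrm{Sol}=S^*$, then $r(x_k)\le Ck^{-1/2}$. Hence $N_R(\varepsilon)=O(\varepsilon^{-2})$.*

*Proof* (a) By (11), $\|x_k\|\le R$, so $\|e_k\|$ and $\|d_k\|$ are bounded. Now sum (11).

(b) Take $q=F(0)$ and $G=F-q$. They satisfy the sign conditions of Lemma 5.2, because $0\in S^*$ and $F$ is monotone. Also $d_k=w_k+\alpha_kq$. Since $G$ vanishes on Sol, (1) gives $\|G(x_k)\|\le Cr(x_k)$. Hence $\|w_k\|\le\Lambda\|e_k\|$ for a constant $\Lambda$.

The second inequality of (12) holds whenever $\|w_k\|\le\|d_k\|$. This is always so if $q=0$. If $q\neq0$, it can fail only when $2\Lambda\|e_k\|>\alpha_k\|q\|$. By (a), the number of such exceptional indices is bounded by a constant, and each contributes a bounded amount to the two sums. Apply Lemma 5.2 to each of the remaining stretches of consecutive indices. Since $\beta_k\ge c\|e_k\|^2$, we obtain the stated bound. The limit is an equilibrium because $r$ is continuous.

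(c) This is the usual error bound argument [18]. Let $D_k=\operatorname{dist}(x_k,\mathrm{Sol})$. Inequality (11) holds with any point of $S^*=\mathrm{Sol}$ as origin. With (1), it gives $D_{k+1}^2\le D_k^2-cD_k^4$. Thus $D_k^2\le1/(ck)$, and $r(x_k)\le CD_k$ because $r$ is Lipschitz. □

Under (H), every $z\in\mathrm{Sol}$ satisfies $\langle F(z),x^*-z\rangle\ge0$ and $\langle F(x^*),z-x^*\rangle\ge0$. Hence
$$\langle F(z)-F(x^*),z-x^*\rangle\le0 .$$
If $F$ is the gradient of a convex function, or is cocoercive, this forces $F(z)=F(x^*)$, so part (b) applies. Part (c) applies if $F$ is strictly monotone or $K$ is constant.

## 6 A modified algorithm

The step sizes $\beta_k$ become small because of the term $\alpha_kF(x_k)$ in $d_k$. Deleting this term leaves the direction used for VIs by He [9], Solodov and Tseng [15] and Sun [17].

**Algorithm 1′** Proceed as in Algorithm 1, with $d_k=p_k$ in Step 3.

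**Theorem 6.1** *Let the game be piecewise linear and satisfy* (M). *There is a constant $C$ such that, for every $x_0\in\bar S$, Algorithm 1′ satisfies*
$$\sum_kr(x_k)+\sum_k\|x_{k+1}-x_k\|\le C\|x_0-x^*\|.\tag{14}$$
*Hence $N_R(\varepsilon)\le CR/\varepsilon$, and the iterates converge to an equilibrium.*

*Proof* Apply Lemma 5.2 with $q=0$, $G=0$ and $\Lambda=1+\gamma L$, and note that $\beta_k\ge\rho\kappa/\Lambda^2$. □

The same conclusion holds for the QVI version of Korpelevich's extragradient method [11].

**Theorem 6.2** *Let the game be piecewise linear and satisfy* (M), *and let $0<\gamma<1/L$. Then the conclusions of Theorem 6.1 hold for the iteration*
$$\bar x_k=P_{K(x_k)}(x_k-\gamma F(x_k)),\qquad x_{k+1}=P_{K(x_k)}(x_k-\gamma F(\bar x_k)).$$

*Proof* Write one step as $x\mapsto x^+$ and put $e=x-\bar x$. By Lemma 3.3, this mapping is piecewise affine. Using $0\in K(x)$, (M), and then $\langle e-\gamma F(x),\bar x-x^+\rangle\ge0$, we get
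$$\begin{aligned}\|x\|^2-\|x^+\|^2&\ge\|x-x^+\|^2+2\gamma\langle F(\bar x),x^+-\bar x\rangle\\&\ge\|e\|^2+\|\bar x-x^+\|^2+2\gamma\langle F(x)-F(\bar x),\bar x-x^+\rangle\\&\ge\tfrac12(1-\gamma L)\|x-x^+\|^2 .\end{aligned}$$
So Theorem 4.1 bounds the length. Moreover, $\|\bar x-x^+\|\le\gamma L\|e\|$, whence $(1-\gamma L)\|e\|\le\|x-x^+\|$. Lemma 3.1 now gives (14). □

## 7 The examples

Each game below satisfies (H) with $x^*=0$. The parameters of the algorithms are arbitrary but fixed. The starting point depends on a small number $\varepsilon>0$ and stays in a bounded set, while the game and all implied constants are independent of $\varepsilon$.

A prime marks a variable of the rival, a bar marks the predictor $\bar x_\alpha$, and a superscript $+$ marks the next iterate. We write $t_+=\max\{t,0\}$, and $\asymp$ means equality up to positive constant factors. Recall that Algorithm 1 uses $d=e+\alpha F(\bar x)$.

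**Example 1** (Exponent 2) Let $K(x)=\mathbb R\times\mathbb R_+$, $u^1=\frac12(x^1)^2$ and $u^2=x^2+\frac12(x^2)^2$. Then $F(x)=(x^1,1+x^2)$ is strongly monotone. At $x=(t,0)$ we have $r(x)=|t|$, $e=(\alpha t,0)$ and $d=(\alpha(2-\alpha)t,\alpha)$. Hence $\beta=O(t^2)$ and $x^+=(t+O(|t|^3),0)$. Starting from $t=2\varepsilon$, Algorithm 1 needs at least $c\varepsilon^{-2}$ iterations to reach residual $\varepsilon$.

**Example 2** (Exponent 3) Player 1 chooses $(a,\delta)$ with $0\le\delta\le a$. Player 2 chooses $(v,t)\in\mathbb R_+^2$ subject to $v\le a-\delta$. Both have the convex cost $\frac12(a-v)^2+t$, so Theorem 5.1(b) applies. With $\theta=a-v$, we have $F=(\theta,0,-\theta,1)$.

Start Algorithm 1 at $(1,\varepsilon,1-\varepsilon,0)$, and suppose that the current point satisfies
$$\tfrac12\le a\le1,\qquad\delta=\varepsilon,\qquad t=0,\qquad\varepsilon-\varepsilon^2\le\theta\le\varepsilon .$$
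Then $\bar x=(a-\alpha\theta,\varepsilon,a-\varepsilon,0)$ and $e=(\alpha\theta,0,\varepsilon-\theta,0)$. In particular $r(x)\ge\theta\ge\varepsilon/2$.

The test (9) reads $\alpha(e_1-e_3)^2\le\mu\|e\|^2$, so the accepted $\alpha$ is at most $\mu+O(\varepsilon)$. Hence $\bar\theta=\varepsilon-\alpha\theta\asymp\varepsilon$, and
$$d_1=\alpha(\theta+\bar\theta)\asymp\varepsilon,\qquad d_2=0,\qquad d_3=\varepsilon-\theta-\alpha\bar\theta<0,\qquad d_4=\alpha .$$
It follows that $\beta\asymp\varepsilon^2$, $x^+=(a-\beta d_1,\varepsilon,a-\varepsilon,0)$ and $\theta^+=\varepsilon-\beta d_1$. Since $\beta d_1\asymp\varepsilon^3$, the conditions above persist for at least $c\varepsilon^{-3}$ iterations.

**Example 3** (Exponent 4) Each of two players chooses $(s,\delta,y,h,g)$ with $\delta\ge0$, $0\le h\le y$ and $g\ge0$, subject to
$$h\le b_h:=\min\{2\delta',\,(2h'-g')_++(\delta'-y')_+\},\qquad g\le b_g:=4(h'-\delta')_+ .$$
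The game is symmetric and zero-sum, with
$$u^1=-u^2=s(h'+g'/4)-s'(h+g/4)+\tfrac12(y^2-y'^2).$$
The mapping $F$ is linear and $\langle F(x),x\rangle=y^2+y'^2$, so $F$ is monotone.

Start Algorithm 1 with both players at $(1,\varepsilon,2\varepsilon,0,0)$. Their strategies remain equal, so we follow one of them, with $F=(h+g/4,\,0,\,y,\,-s,\,-s/4)$. We shall see that $y$ decays slowly and is restored again and again by short bursts of $h$, which use up very little of $s$.

*One iteration.* Suppose that
$$\tfrac12\le s\le1,\quad\delta=\varepsilon,\quad\tfrac12\varepsilon\le y\le3\varepsilon,\quad0\le h\le\min\{y,2\varepsilon\},\quad0\le g\le4\varepsilon.\tag{15}$$
If $h_0>0$ and $h_0+y_0>0$, the projection of $(y_0,h_0)$ onto $\{0\le h\le\min\{y,b_h\}\}$ is given by
$$h=\min\{h_0,\tfrac12(h_0+y_0),b_h\},\qquad y=\max\{y_0,h\}.\tag{16}$$
Thus, for $\alpha\in\mathcal A\cup\{1\}$ and small $\varepsilon$,
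$$\bar s=s-\alpha(h+g/4),\qquad\bar y=\max\{(1-\alpha)y,b_h\},\qquad\bar h=b_h,\qquad\bar g=b_g .$$
So $\|e\|=O(\varepsilon)$. Also $\|e\|$ is at least each of $\alpha h$, $|h-b_h|$ and $\min\{\alpha y,y-b_h\}$. Therefore either $\|e\|\ge\alpha y$ or $y\le(2+1/\alpha)\|e\|$. We conclude that $\|e\|\asymp\varepsilon$ and $r(x)\asymp\varepsilon$ throughout (15).

The components of $d$ are $d_\delta=0$ and
$$d_s=\alpha\big(h+b_h+\tfrac14(g+b_g)\big),\quad d_y=y-(1-\alpha)\bar y,\quad d_h=-\alpha s+O(\varepsilon),\quad d_g=-\tfrac14\alpha s+O(\varepsilon).$$
Hence $\beta\asymp\varepsilon^2$. Put $t=\beta\alpha s\asymp\varepsilon^2$. By (16) and $y\ge h$,
$$\begin{gathered}\min\{h+t/3,b_h\}\le h^+\le b_h,\qquad y^+=\max\{y-\beta d_y,h^+\},\\ g^+=\min\{g+\tilde t,b_g\}\quad\text{with }t/5\le\tilde t\le t/3 .\end{gathered}\tag{17}$$
Here $\beta d_y=O(\varepsilon^3)$, and $\beta d_y\ge c\varepsilon^3$ whenever $b_h\le y$. Also $0\le s-s^+=O(\varepsilon^3)$.

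*Rest.* While $h=g=0$ and $y\ge\varepsilon$, we have $b_h=b_g=0$. Only $y$ changes, and it decreases by an amount $\asymp\varepsilon^3$ at each step. A rest that starts with $y=2\varepsilon+O(\varepsilon^2)$ therefore lasts $\asymp\varepsilon^{-2}$ steps. It ends with $\varepsilon-O(\varepsilon^3)\le y<\varepsilon$.

*Burst, first stage.* After one more step, $y\le\varepsilon-c\varepsilon^3$. After two, $h\ge c\varepsilon^3$. We claim that $g\le(h-\varepsilon)_+$ until $h$ reaches $2\varepsilon$. This inequality implies $b_h\ge\min\{2h,2\varepsilon\}$, and hence
$$h^+\ge\min\{h+t/3,\,2h,\,2\varepsilon\}.\tag{18}$$
If $h\le\varepsilon$, then $g^+=0$. If $h>\varepsilon$ and $h^+<2\varepsilon$, then $h$ gains at least $t/3$ and $g$ gains at most $t/3$. This proves the claim. By (18), $h$ reaches $2\varepsilon$ within $O(1/\varepsilon)$ steps, and at that time $g\le\varepsilon+O(\varepsilon^2)$.

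*Burst, second stage.* While $h=2\varepsilon$ and $g\le2\varepsilon$, we have $b_h=2\varepsilon$ and $b_g=4\varepsilon$. So $h$ stays fixed, and $g$ exceeds $2\varepsilon$ within $O(1/\varepsilon)$ steps. At that time $y\ge h=2\varepsilon$, and hence $y>\varepsilon$ for the next $c\varepsilon^{-2}$ steps.

*Burst, third stage.* While $g>2\varepsilon$,
$$h^+\le(2h-g)_+\le2(h-\varepsilon)_+=b_g/2 .$$
By (17), $g$ gains at least $t/5$ per step until a step with $g^+=b_g$ occurs. Since $b_g\le4\varepsilon$, this takes $O(1/\varepsilon)$ steps. After that step, $g\ge2h$. The next step therefore gives $h=0$, and the one after it gives $h=g=0$.

*Counting.* A burst takes $O(1/\varepsilon)$ steps and so lowers $s$ by $O(\varepsilon^2)$. By (17), during the burst $y$ stays between $\varepsilon-O(\varepsilon^2)$ and $2\varepsilon+O(\varepsilon^2)$, and it ends at $2\varepsilon+O(\varepsilon^2)$. A new rest then begins. Thus (15) remains valid for at least $c\varepsilon^{-2}$ cycles, each of which has at least $c\varepsilon^{-2}$ steps. The residual stays above $c\varepsilon$ for at least $c\varepsilon^{-4}$ iterations.

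After rescaling $\varepsilon$ by a constant, Examples 1–3 show that none of the three exponents in Theorem 5.1 can be lowered. The last two examples concern Sect. 6.

**Example 4** (Exponent 1) Each of two players has zero cost and chooses $(a,\delta)$ with $0\le\delta\le a$, subject to $a\le a'-\delta'$. Start both at $(1,\varepsilon)$. While $a\ge3\varepsilon$, the predictor of each player is $(a-\varepsilon,\varepsilon)$, so $r=\sqrt2\,\varepsilon$. Algorithm 1′ lowers $a$ by $\max\{1,\rho\kappa\}\varepsilon$, the extragradient method lowers it by $\varepsilon$, and neither changes $\delta$. Hence both need at least $c/\varepsilon$ iterations, and the order in Theorems 6.1 and 6.2 is exact.

**Example 5** (Piecewise linearity is needed) Identify $\mathbb R^2$ with $\mathbb C$. Each of two players has zero cost and chooses $(v,\delta)\in\mathbb C\times[0,1]$, with $v$ restricted to the segment from $0$ to $v'/(1+\mathrm i\delta')$. Start both at $(1,\varepsilon)$.

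At a common strategy $(v,\varepsilon)$, the predictor is $\bar v=v/(1+\mathrm i\varepsilon)$, because $v-\bar v=\mathrm i\varepsilon\bar v$ is orthogonal to the segment. For the same reason, both methods of Sect. 6 give $v^+=\bar v$. Thus
$$r(x_k)=\sqrt2\,\varepsilon\,(1+\varepsilon^2)^{-(k+1)/2}\ge\varepsilon/2\qquad\text{for }k\le\varepsilon^{-2}.$$
So the order $\varepsilon^{-2}$ given by Fejér monotonicity cannot be improved for general continuous $K$.

Examples 1, 2 and 4 have linear constraints, whereas Example 3 uses a piecewise affine right-hand side. We do not know whether Algorithm 1 attains the exponent $4$ in a monotone game in which both $F$ and $b$ are affine.
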